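# THE BEST RANK-2 APPROXIMATION OF A COMPLEX SYMMETRIC TENSOR OF HIGH ORDER AND RELATED PENALIZED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric tensor always has a symmetric best rank-1 approximation. We extend this theorem to rank two over the complex field. There is an absolute constant $m_0$ such that, for every complex symmetric tensor of order $m\ge m_0$ and of any dimension, every best approximation of border rank at most two is symmetric. The proof rests on a strengthening of the complex rank-1 theorem, valid for all $m\ge3$, whose constant has the optimal order $1/m$. We also treat complex approximations of arbitrary rank, with a penalty on the squared norms of the rank-1 terms. For $m\ge3$, every term of every minimizer is symmetric once the weight of the penalty exceeds a threshold of order $1/m$, which depends neither on the rank nor on the dimension.

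**Key words.** symmetric tensor, best rank-2 approximation, border rank, Banach's theorem, nuclear norm

**AMS subject classifications.** 15A69, 41A50, 90C26

## 1. Introduction

Let $\mathcal A$ be a complex symmetric tensor of order $m$ and dimension $n$. A rank-1 tensor is an outer product $x^{(1)}\cdots x^{(m)}$ of vectors in $\mathbb C^n$, possibly zero. It is symmetric if it has the form $x^m$. For $r\ge1$, consider the problems

$$d_r(\mathcal A):=\inf\Big\{\Big\|\mathcal A-\sum_{k=1}^r x_k^{(1)}\cdots x_k^{(m)}\Big\| :\ x_k^{(j)}\in\mathbb C^n\Big\}\tag{1}$$

and

$$s_r(\mathcal A):=\inf\Big\{\Big\|\mathcal A-\sum_{k=1}^r x_k^m\Big\| :\ x_k\in\mathbb C^n\Big\},\tag{2}$$

where $\|\cdot\|$ is the Frobenius norm. Clearly $d_r(\mathcal A)\le s_r(\mathcal A)$. For $r\ge2$ the infima need not be attained [4]. Limits of sums of $r$ rank-1 tensors are said to have border rank at most $r$. Such a tensor at distance $d_r(\mathcal A)$ from $\mathcal A$ always exists, and it is called a best border rank-$r$ approximation.

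Zhang, Ling, and Qi [15] proved that the two problems have the same value for $r=1$, with real tensors and real vectors. Over both fields, this is equivalent to a theorem of Banach [1]; see also [6, 10]. Carando and Rodríguez [2] described all optimal solutions. For $m\ge3$ and $\mathcal A\ne0$, their factors are collinear in the complex case and coplanar in the real case. The same paper shows, without a rate, that nearly optimal solutions nearly have this form. Friedland and Lim [7] obtained the corresponding theorem for the nuclear norm.

Much less is known for $r\ge2$. Friedland and Stawiska [8], working over the reals, asked whether a best border rank-$r$ approximation of a symmetric tensor can be chosen symmetric. Under dimensional conditions, they proved that this holds on an open set containing the generic symmetric tensors of rank $r$. Mickelin and Karaman [12] showed that symmetry can be lost when the terms are required to be orthogonal. The case of exact decomposition is the subject of Comon's conjecture [3]. It holds when the rank does not exceed the order [14], but it fails in general; see [11] and the references there.

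In this paper, we answer the complex form of the question of [8] affirmatively for $r=2$ and all sufficiently large orders. No assumption is made on $\mathcal A$ or on $n$. To our knowledge, the equality of (1) and (2) for all symmetric tensors of a given order $m\ge3$ and arbitrary dimension was previously known only for $r=1$. The approximating vectors are complex throughout, even if $\mathcal A$ is real. The threshold on the order is effective but large, and we do not compute it.

Section 2 contains the rank-2 theorem and the strengthened rank-1 theorem on which it depends, together with an application to multilinear optimization over spheres. Section 3 treats every rank in the presence of a small penalty.

We close this section with notation. The space of symmetric tensors is $\mathrm{Sym}^m(\mathbb C^n)$. The orthogonal projection $\Pi$ onto it averages over all permutations of the indices, and $\Pi^\perp=I-\Pi$. The letter $C$ denotes an absolute constant, which may change from line to line. For a tensor $\mathcal B$ and symmetric tensors $\mathcal A,\mathcal S$, let

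$$\lambda(\mathcal B)=\max_{\|x^{(j)}\|=1}|\langle\mathcal B,x^{(1)}\cdots x^{(m)}\rangle|,\qquad \mu(\mathcal A)=\max_{\|x\|=1}|\langle\mathcal A,x^m\rangle|,\qquad \|\mathcal S\|_*=\max_{\mu(\mathcal A)\le1}|\langle\mathcal A,\mathcal S\rangle|.$$

Banach's theorem states that $\lambda(\mathcal A)=\mu(\mathcal A)$ for symmetric $\mathcal A$. Hence $\|\Pi\mathcal B\|_*\le\|\mathcal B\|$ for rank-1 $\mathcal B$. The unit ball of $\|\cdot\|_*$ is the convex hull of $\{x^m:\|x\|\le1\}$. It follows that

$$\|\Pi(\mathcal B\otimes\mathcal B')\|_*\le\|\Pi\mathcal B\|_*\,\|\Pi\mathcal B'\|_*\tag{3}$$

for tensors $\mathcal B,\mathcal B'$ of any orders.

## 2. The best rank-2 approximation of a symmetric tensor

Our main result is the following.

**THEOREM 2.1.** *There is an absolute constant $m_0\ge3$ with the following property. Suppose that $m\ge m_0$ and $\mathcal A\in\mathrm{Sym}^m(\mathbb C^n)$. Then every tensor $\mathcal B$ of border rank at most two satisfies*

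$$s_2(\mathcal A)^2\le\|\mathcal A-\mathcal B\|^2-\tfrac12\|\Pi^\perp\mathcal B\|^2.\tag{4}$$

*Consequently $d_2(\mathcal A)=s_2(\mathcal A)$. Every best border rank-2 approximation of $\mathcal A$ is a limit of tensors $x^m+y^m$, and so is symmetric. If it has rank at most two, then it is itself of the form $x^m+y^m$.*

We first prove an inequality of the same kind for rank one. Let $\kappa_m$ be the least constant $\kappa$ such that

$$s_1(\mathcal A)^2\le\|\mathcal A-\mathcal B\|^2-(1-\kappa)\|\Pi^\perp\mathcal B\|^2\tag{5}$$

for all $n$, all $\mathcal A\in\mathrm{Sym}^m(\mathbb C^n)$, and all rank-1 tensors $\mathcal B$. The equality $d_1=s_1$ says exactly that $\kappa_m\le1$.

**THEOREM 2.2.** *For every $m\ge3$, we have $\frac1{m-1}\le\kappa_m<1$ and $\kappa_m\le C/m$.*

Both theorems are proved by writing $\Pi\mathcal B$ as an average of symmetric tensors of the same rank, with small variance. Passing from an average to one of its samples in this way is the idea of Maurey's empirical method [13]. We construct the averages in subsection 2.1. Theorem 2.2 is proved in subsection 2.2, and Theorem 2.1 in subsection 2.3.

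### 2.1. Averages of symmetric rank-1 tensors

For $\mathcal S\in\mathrm{Sym}^m(\mathbb C^n)$, define

$$V_r(\mathcal S)=\sup\big\{s_r(\mathcal A)^2-\|\mathcal A-\mathcal S\|^2:\ \mathcal A\in\mathrm{Sym}^m(\mathbb C^n)\big\}.$$

Then $V_2\le V_1$ and $V_r(c\mathcal S)=|c|^2V_r(\mathcal S)$ for $c\ne0$. For symmetric $\mathcal A$, we have $\|\mathcal A-\mathcal B\|^2=\|\mathcal A-\Pi\mathcal B\|^2+\|\Pi^\perp\mathcal B\|^2$. Thus (4) and (5), required for all $\mathcal A$, are respectively equivalent to

$$V_2(\Pi\mathcal B)\le\tfrac12\|\Pi^\perp\mathcal B\|^2\qquad\text{and}\qquad V_1(\Pi\mathcal B)\le\kappa\|\Pi^\perp\mathcal B\|^2.\tag{6}$$

**LEMMA 2.1.** *Let $\mathcal S,\mathcal S'\in\mathrm{Sym}^m(\mathbb C^n)$.*

(a) *$V_1(\mathcal S)=\|\mathcal S\|_*^2-\|\mathcal S\|^2$.*

(b) *$V_2(\mathcal S+\mathcal S')\le V_1(\mathcal S)+V_1(\mathcal S')$.*

(c) *If $\mathcal Z$ is a bounded random symmetric tensor with mean $\mathcal S$, and $V_2(\mathcal Z)\le v$ always, then $V_2(\mathcal S)\le\mathbb E\|\mathcal Z-\mathcal S\|^2+v$. One may take $v=0$ if $\mathcal Z$ is always of the form $x^m+y^m$.*

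*Proof.* Since $s_1(\mathcal A)^2=\|\mathcal A\|^2-\mu(\mathcal A)^2$, the quantity $V_1(\mathcal S)$ is the supremum of $2\,\mathrm{Re}\langle\mathcal A,\mathcal S\rangle-\mu(\mathcal A)^2-\|\mathcal S\|^2$. This gives (a).

For (b), let $x^m$ be a best symmetric rank-1 approximation of $\mathcal A-\mathcal S'$, and let $y^m$ be one of $\mathcal A-x^m$. Then

$$\|\mathcal A-x^m-y^m\|^2\le\|\mathcal A-x^m-\mathcal S'\|^2+V_1(\mathcal S')\le\|\mathcal A-\mathcal S-\mathcal S'\|^2+V_1(\mathcal S)+V_1(\mathcal S').$$

For (c), take expectations in $s_2(\mathcal A)^2\le\|\mathcal A-\mathcal Z\|^2+v$. $\square$

Fix a unit vector $u$. For a tuple $h=(h_1,\dots,h_k)$ of vectors in $u^\perp$, put

$$|h|^2=\sum_j\|h_j\|^2,\qquad \bar h=\frac1k\sum_jh_j,\qquad h^\circ=(h_j-\bar h)_j,\qquad \Phi(h)=(u+h_1)\otimes\cdots\otimes(u+h_k).$$

We split $(\mathbb C^n)^{\otimes k}$ into *levels* according to the number of factors in $u^\perp$. The levels are orthogonal and invariant under $\Pi$. Let $\Phi_l(h)$ be the component of $\Phi(h)$ at level $l$. Then

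$$\|\Phi_1(h)\|=|h|,\qquad\|\Pi^\perp\Phi_1(h)\|=|h^\circ|.\tag{7}$$

Moreover $\|\Phi(h)\|\le e^{|h|^2/2}$. By Cauchy's estimate on circles of radius one, for $|h|,|h'|\le K$ we have

$$\|\Phi(h)-\Phi(h')\|\le e^{(K+1)^2/2}|h-h'|,\qquad \|\Pi^\perp\Phi(h)\|\le e^{(K+1)^2/2}|h^\circ|.\tag{8}$$

The second inequality follows from the first with $h'=(\bar h,\dots,\bar h)$.

The next lemma is a variant of the complex polarization formula. Its weights are positive, and its randomness does not depend on $h$.

**LEMMA 2.2.** *There is a random linear map $h\mapsto\delta(h)\in u^\perp$ such that, for every $h$,*

$$\Pi\Phi(h)=\mathbb E\,(u+\bar h+\delta(h))^k,\tag{9}$$

$$\sqrt k\,\|\delta(h)\|\le27|h^\circ|,\qquad k\,\mathbb E\|\delta(h)\|^2=243|h^\circ|^2/k.\tag{10}$$

*Furthermore, if $|h^\circ|^2\le k/2592$, then*

$$\|\Pi\Phi(h)\|_*^2\le e^{2k\|\bar h\|^2}\big(1+2592|h^\circ|^2/k\big).\tag{11}$$

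*Proof.* Let $z_1,\dots,z_k,\chi$ be independent random variables, defined as follows. Each $z_j$ equals $2e^{i\theta}$, where $\theta$ has density $(1+\cos\theta)/2\pi$. Thus $\mathbb Ez_j=1$, $\mathbb Ez_j^l=0$ for $l\ge2$, and $\mathbb E|z_j-1|^2=3$. The variable $\chi$ equals $(9/k)e^{i\theta}$, where $\theta$ has density

$$\frac1{2\pi}\Big(1+2\sum_{l=1}^kc_l\cos l\theta\Big),\qquad c_l=\Big(\frac k9\Big)^l\frac{(k-l)!}{k!}.$$

This function is nonnegative, because $k!/(k-l)!\ge(k/e)^l$ gives $c_l\le3^{-l}$. We have $\mathbb E\chi^l=(k-l)!/k!$ for $0\le l\le k$.

Put $g_j=h_j-\bar h$, $x=u+\bar h$, and $y=\sum_jz_jg_j=\sum_j(z_j-1)g_j$. Define $\delta(h)=\chi y$. Then (10) is immediate.

For (9), we compute in the symmetric algebra, where the product is the symmetrized outer product. If $e_l$ is the $l$th elementary symmetric polynomial, then $\mathbb Ey^l=l!\,e_l(g)$. Hence

$$\mathbb E(x+\chi y)^k=\sum_{l=0}^k\binom kl\frac{(k-l)!}{k!}\,l!\,x^{k-l}e_l(g)=\prod_{j=1}^k(x+g_j),$$

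which is (9).

For (11), let $G\in\mathbb C^n$ have entries whose real and imaginary parts are independent standard normal variables. For $t>0$, we have $e^{t\|y\|^2}=\mathbb E_G\exp(\sqrt{2t}\,\mathrm{Re}\langle y,G\rangle)$. Given $G$, the variable $\mathrm{Re}\langle(z_j-1)g_j,G\rangle$ has mean zero and lies in an interval of length $4|\langle g_j,G\rangle|$. Hoeffding's lemma [9] states that $\mathbb Ee^X\le e^{\ell^2/8}$ for a centered variable $X$ in an interval of length $\ell$. Therefore

$$\mathbb Ee^{t\|y\|^2}\le\mathbb E_G\exp\Big(4t\sum_j|\langle g_j,G\rangle|^2\Big)\le\frac1{1-8t|h^\circ|^2}\qquad\text{if }8t|h^\circ|^2<1.$$

The last step is Jensen's inequality with weights $\|g_j\|^2/|h^\circ|^2$. It uses that $|\langle g_j,G\rangle|^2/\|g_j\|^2$ is chi-squared with two degrees of freedom when $g_j\ne0$. Finally, (9) gives

$$\|\Pi\Phi(h)\|_*^2\le\mathbb E\big(1+\|\bar h+\delta(h)\|^2\big)^k\le e^{2k\|\bar h\|^2}\,\mathbb Ee^{162\|y\|^2/k},$$

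and (11) follows with $t=162/k$. $\square$

One factor may be far from $u$ without spoiling this bound.

**LEMMA 2.3.** *Suppose that $h_2,\dots,h_k\in u^\perp$ satisfy $\sum_j\|h_j\|^2\le k/10^4$ and $\|\sum_jh_j\|^2\le Lk$. Then for $\alpha\in\mathbb C$ and $v\in u^\perp$,*

$$\big\|\Pi\big((\alpha u+v)\otimes(u+h_2)\otimes\cdots\otimes(u+h_k)\big)\big\|_*\le2e^{2L}\big(|\alpha|+100\|v\|/\sqrt k\big).$$

*Proof.* Let $h_1=\sqrt k\,v/(100\|v\|)$, with $h_1=0$ if $v=0$. Then $\alpha u+v=c_+(u+h_1)+c_-(u-h_1)$, where $c_\pm=\alpha/2\pm50\|v\|/\sqrt k$. Both tuples $h=(\pm h_1,h_2,\dots,h_k)$ satisfy $|h^\circ|^2\le k/5000$ and $k\|\bar h\|^2\le2L+2\cdot10^{-4}$. By (11), they satisfy $\|\Pi\Phi(h)\|_*\le2e^{2L}$. $\square$

### 2.2. Proof when the rank is one

We need a quantitative form, for order three, of the collinearity theorem of [2].

**LEMMA 2.4.** *For unit vectors $x,y,z\in\mathbb C^n$,*

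$$\|\Pi(xyz)\|_*\le1-\frac{1-|\langle x,y\rangle|}{576}.$$

*Proof.* We first show that, for unit vectors $a$ and $z$,

$$\|\Pi(aaz)\|_*\le1-\frac{1-|\langle a,z\rangle|^2}{288}.\tag{12}$$

We may assume that $a$ and $z$ are not parallel. By continuity, there is $0<\varepsilon\le1/\sqrt2$ with

$$1-|\langle a,z\rangle|^2=\frac{9\varepsilon^2}{(1+\varepsilon^2)(1+4\varepsilon^2)}.$$

Then $a$ and $z$ are multiples of $u+v$ and $u-2v$, for some unit vector $u$ and some $v\perp u$ with $\|v\|=\varepsilon$. In the symmetric algebra,

$$(u+v)^2(u-2v)=\tfrac12(u+iv)^3+\tfrac12(u-iv)^3-2v^3.$$

The norm $\|\cdot\|_*$ of this tensor is at most $(1+\varepsilon^2)^{3/2}+2\varepsilon^3$. The product of the lengths of its factors is $P=(1+\varepsilon^2)\sqrt{1+4\varepsilon^2}\le2.6$. Since $\sqrt{1+4\varepsilon^2}+\sqrt{1+\varepsilon^2}\le3$, we have

$$P-(1+\varepsilon^2)^{3/2}-2\varepsilon^3\ge\varepsilon^2(1+\varepsilon^2)-2\varepsilon^3=\varepsilon^2(1-\varepsilon)^2\ge\varepsilon^2/12.$$

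Hence $\|\Pi(aaz)\|_*\le1-\varepsilon^2/32$, which implies (12).

Now change the phase of $y$ so that $\langle x,y\rangle\ge0$. The vectors $c=(x+y)/2$ and $d=(x-y)/2$ are orthogonal, and $\|d\|\le\|c\|$. The unit vectors $a_\pm=c\pm id$ satisfy $\Pi(xy)=\frac12(a_+^2+a_-^2)$ and

$$|\langle a_+,z\rangle|^2+|\langle a_-,z\rangle|^2=2|\langle c,z\rangle|^2+2|\langle d,z\rangle|^2\le2\|c\|^2=1+\langle x,y\rangle.$$

Averaging (12) over $a_+$ and $a_-$ proves the lemma. $\square$

*Proof of Theorem 2.2.* Let $\mathcal B=x_1\cdots x_m$ with unit vectors $x_j$. Put $\mathcal S=\Pi\mathcal B$ and $D_{ij}=1-|\langle x_i,x_j\rangle|$. By (6) and Lemma 2.1(a), we must compare $\|\mathcal S\|_*^2-\|\mathcal S\|^2$ with $\|\Pi^\perp\mathcal B\|^2=1-\|\mathcal S\|^2$.

*The lower bound.* Take $\mathcal B=vu^{m-1}$ with $u,v$ orthonormal. Then $\|\mathcal S\|^2=1/m$ and $\mu(\mathcal S)^2=\frac1m(1-\frac1m)^{m-1}\le\frac1{2m}$. Hence $\|\mathcal S\|_*^2\ge\|\mathcal S\|^4/\mu(\mathcal S)^2\ge2/m$, which gives $\kappa_m\ge1/(m-1)$.

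*The strict inequality.* Let $D=\max D_{ij}$. By (3) and Lemma 2.4, $\|\mathcal S\|_*^2\le1-D/576$. On the other hand,

$$1-\|\mathcal S\|^2\le1-|\langle\mathcal B,x_1^m\rangle|^2\le2mD.$$

Therefore $\kappa_m\le1-1/(1152m)<1$.

*The upper bound.* We may assume that $m$ is large. If $\|\mathcal S\|_*^2\le C/m\le1$, then

$$\|\mathcal S\|_*^2-\|\mathcal S\|^2\le\frac Cm\big(1-\|\mathcal S\|^2\big),\tag{13}$$

as required. In particular, we may assume that $\|\mathcal S\|_*^2\ge1/m$.

Any $\lfloor m/3\rfloor$ disjoint pairs of indices can be extended to disjoint triples. By (3) and Lemma 2.4, the sum of $D_{ij}$ over these pairs is at most $288\log m$. Averaging over all choices of pairs shows that the mean of the $D_{ij}$ is at most $1200(\log m)/m$. Hence, for some $i$, at least half of the indices $j$ satisfy $D_{ij}\le2400(\log m)/m$. Let $I_0$ consist of $\lceil m/20000\rceil$ such indices.

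For a set $I$ of indices, put

$$\sigma(I)=\max_{\|u\|=1}\prod_{j\in I}|\langle x_j,u\rangle|.$$

Take $u=x_i$ and use $(1-D)^2\ge e^{-4D}$ for $0\le D\le1/2$. For large $m$, this gives $\sigma(I_0)^2\ge m^{-1/2}\ge10^9/m$.

Let $I\supseteq I_0$ be maximal subject to $\sigma(I)^2\ge10^9/m$, and let $u$ attain $\sigma(I)$. For $j\in I$, write $x_j=\langle x_j,u\rangle(u+h_j)$ with $h_j\perp u$. The first-order optimality condition for $u$ is $\sum_{j\in I}h_j=0$. Also,

$$\sum_{j\in I}\|h_j\|^2\le\prod_{j\in I}(1+\|h_j\|^2)=\sigma(I)^{-2}\le m/10^9\le|I|/10^4.$$

*Case 1.* $I=\{1,\dots,m\}$. Then $\mathcal B$ is a multiple of $\Phi(h)$, with $\bar h=0$. Since $\|\Pi\Phi(h)\|\ge1$, (11) and (7) give

$$V_1(\Pi\Phi(h))\le2592|h|^2/m\le\frac{2592}m\|\Pi^\perp\Phi(h)\|^2.$$

*Case 2.* There is an index $l\notin I$. By maximality, $\sigma(I)|\langle x_l,u\rangle|\le\sigma(I\cup\{l\})\le C/\sqrt m$. Use (3) to discard the factors outside $I\cup\{l\}$, and apply Lemma 2.3 with $k=|I|+1$ and $L=0$. We obtain

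$$\|\mathcal S\|_*\le2\sigma(I)\big(|\langle x_l,u\rangle|+100/\sqrt{|I|}\big)\le C/\sqrt m,$$

so (13) applies.

In both cases the desired bound holds. $\square$

### 2.3. Proof when the rank is two

For rank-1 tensors $\mathcal B_1,\mathcal B_2$, Lemma 2.1(b) gives

$$V_2(\Pi(\mathcal B_1+\mathcal B_2))\le\kappa_m\big(\|\Pi^\perp\mathcal B_1\|^2+\|\Pi^\perp\mathcal B_2\|^2\big).\tag{14}$$

This alone is not enough, because the nonsymmetric parts of the two terms may almost cancel. We begin with a bound in terms of the norm of the sum.

**LEMMA 2.5.** *If $m\ge3$ and $\mathcal B$ has rank two, then $\lambda(\mathcal B)\ge\|\mathcal B\|/4$ and $V_2(\Pi\mathcal B)\le Cm^{-1/2}\|\mathcal B\|^2$.*

For real tensors, the sharp form of the first inequality is due to Eisenmann and Uschmajew [5].

*Proof.* Let $\mathcal B=\mathcal B_1+\mathcal B_2$ with rank-1 terms, and assume $\|\mathcal B\|=1$. We claim that, for $0<\rho\le1$, there are random rank-1 tensors $\mathcal Z_1,\mathcal Z_2$ with

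$$\mathbb E(\mathcal Z_1+\mathcal Z_2)=\mathcal B,\qquad\|\mathcal Z_i\|\le2/\rho,\qquad\|\mathcal Z_1+\mathcal Z_2-\mathcal B\|\le2\rho.\tag{15}$$

Let $s>0$ be the sine of the angle between the complex lines spanned by $\mathcal B_1$ and $\mathcal B_2$. Then $\|\mathcal B_i\|\le1/s$. If $s\ge\rho/2$, take $\mathcal Z_i=\mathcal B_i$.

Otherwise, $\mathcal B_1$ and $\mathcal B_2$ are multiples of $\mathcal T(0)$ and $\mathcal T(\theta)$, where $\theta>0$ and

$$\mathcal T(\xi)=\bigotimes_{j=1}^m(u_j+\xi v_j),\qquad\|u_j\|=1,\quad v_j\perp u_j,\quad\sum_j\|v_j\|^2=1.$$

From $1+\theta^2\le\|\mathcal T(\theta)\|^2=1/(1-s^2)$ we get $\theta<\rho$.

Consider the polynomial $f(\xi)=(\mathcal T(\xi)-\mathcal T(0))/\xi$. Its values are orthogonal to $\mathcal T(0)$ and have norm at least one. For $|\xi|\le1$,

$$\|f(\xi)-f(0)\|^2\le\sum_{l\ge2}|\xi|^{2l-2}/l!\le|\xi|^2.$$

Thus $\mathcal B=a\mathcal T(0)+bf(\theta)$ with $|a|,|b|\le1$. Choose $\xi$ on the circle $|\xi|=\rho$ according to the Poisson kernel at $\theta$, so that $\mathbb Ef(\xi)=f(\theta)$. Then $\mathcal Z_1=(a-b/\xi)\mathcal T(0)$ and $\mathcal Z_2=(b/\xi)\mathcal T(\xi)$ satisfy (15).

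With $\rho=1$, (15) gives $1=\mathbb E\langle\mathcal Z_1+\mathcal Z_2,\mathcal B\rangle\le4\lambda(\mathcal B)$. For general $\rho$, Lemma 2.1(c) and (14) give $V_2(\Pi\mathcal B)\le4\rho^2+8\kappa_m/\rho^2$. Take $\rho=m^{-1/4}$ and use Theorem 2.2. $\square$

The next lemma shows that cancellation cannot hide asymmetry from level two.

**LEMMA 2.6.** *Let $m\ge3$. Suppose that $w_1,\dots,w_m\in u^\perp$ satisfy $\|w_1\|\ge\dots\ge\|w_m\|$ and $\sum_{j\ge2}\|w_j\|^2=1$. Then*

$$|w|\le\sqrt2\,\|\Phi_2(w)\|,\qquad|w^\circ|\le5\|\Pi^\perp\Phi_2(w)\|.$$

*Proof.* The first inequality follows from $2\|\Phi_2(w)\|^2=\sum_i\|w_i\|^2\sum_{j\ne i}\|w_j\|^2\ge|w|^2$.

Let $Q$ be the mean of $w_i\otimes w_j$ over ordered pairs $i\ne j$. Then

$$2\|\Pi^\perp\Phi_2(w)\|^2=\sum_{i\ne j}\|w_i\otimes w_j-Q\|^2.$$

For distinct $i,j,l$, we have

$$\|w_i-w_j\|^2\|w_l\|^2\le2\|w_i\otimes w_l-Q\|^2+2\|w_j\otimes w_l-Q\|^2.$$

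Summing over all such triples gives

$$\sum_{i\ne j}\|w_i-w_j\|^2\sum_{l\ne i,j}\|w_l\|^2\le8m\|\Pi^\perp\Phi_2(w)\|^2.\tag{16}$$

If $\{i,j\}\ne\{1,2\}$, the inner sum is at least $1-\|w_3\|^2\ge1/2$. Since $\|w_1-w_2\|^2\le2\|w_1-w_3\|^2+2\|w_2-w_3\|^2$, these pairs carry at least a third of $\sum_{i\ne j}\|w_i-w_j\|^2=2m|w^\circ|^2$. So the left side of (16) is at least $m|w^\circ|^2/3$, and the second inequality follows. $\square$

*Proof of Theorem 2.1.* By continuity, it suffices to prove (4) for $\mathcal B$ of rank at most two. Put $\nu=\|\Pi^\perp\mathcal B\|$. By (6), we must show that $V_2(\Pi\mathcal B)\le\nu^2/2$ for all large $m$.

If $\mathcal B$ has rank at most one, this follows from Theorem 2.2. If $\mathcal B$ has rank two and $\nu\ge\|\mathcal B\|/8$, it follows from Lemma 2.5. Assume therefore that $\mathcal B$ has rank two and $\nu<\|\mathcal B\|/8$.

*A normal form.* By Banach's theorem and Lemma 2.5,

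$$\mu(\Pi\mathcal B)=\lambda(\Pi\mathcal B)\ge\lambda(\mathcal B)-\nu>\|\mathcal B\|/8.$$

So some unit vector $u$ satisfies $|\langle\mathcal B,u^m\rangle|>\|\mathcal B\|/8$. After a small perturbation, $u$ is orthogonal to none of the $2m$ factors of $\mathcal B$. Scale $\mathcal B$ so that $\langle\mathcal B,u^m\rangle=1$. Then $\|\mathcal B\|\le8$ and

$$\mathcal B=a\Phi(h)+b\Phi(h'),\qquad a+b=1,$$

where we may assume $0<|b|\le|a|$.

Permuting the indices changes neither $\Pi\mathcal B$ nor $\nu$, so we may assume that $\|h_j-h_j'\|$ is nonincreasing in $j$. As $\mathcal B$ has rank two, $h_2\ne h_2'$. Hence $h-h'=\tau w$, where $\tau>0$ and $w$ satisfies the hypotheses of Lemma 2.6. Put

$$p=ah+bh',\qquad\xi_1=b\tau,\qquad\xi_2=-a\tau,\qquad\eta=-\xi_1\xi_2.$$

Then

$$\mathcal B=a\Phi(p+\xi_1w)+b\Phi(p+\xi_2w),\qquad a\xi_1+b\xi_2=0,\qquad a\xi_1^2+b\xi_2^2=\eta.\tag{17}$$

It follows that the components of $\mathcal B$ at levels one and two are $\Phi_1(p)$ and $\Phi_2(p)+\eta\Phi_2(w)$. Each has norm at most $8$, and its nonsymmetric part has norm at most $\nu$.

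At level one, (7) gives $|p|\le8$ and $|p^\circ|\le\nu$. Hence $\|\Phi(p)\|\le C$, and $\|\Pi^\perp\Phi(p)\|\le C\nu$ by (8). The same bounds hold for $\Phi_2(p)$. Applying Lemma 2.6 at level two, we arrive at

$$|p|+|\eta||w|\le C,\qquad|p^\circ|+|\eta||w^\circ|\le C\nu.\tag{18}$$

Since $|w|\ge1$, we also have $|\eta|\le C$. Let $M=\|w_1\|$, and let $M_0\ge2$ be an absolute constant to be chosen later. We distinguish three cases.

*Case 1.* $\tau\ge1$. Since $|a|\ge1/2$, we have $|\xi_2|\ge1/2$, and so $|\xi_1|\le2|\eta|$. Thus $|b|\le2|\eta|\le C$ and $|a|\le C$. By (18), the tuple $h=p+\xi_1w$ satisfies $|h|\le C$ and $|h^\circ|\le C\nu$.

By (8), the first term of $\mathcal B$ in (17) has a nonsymmetric part of norm at most $C\nu$. The same then holds for the second term, by the triangle inequality. Now (14) gives

$$V_2(\Pi\mathcal B)\le C\nu^2/m.$$

In the two remaining cases, $\tau<1$. Since $|\xi_1|^2\le|\eta|\le C$ and $\xi_1-\xi_2=\tau$, there is an absolute constant $R$ with $|\xi_1|,|\xi_2|\le R-1$. For every tensor-valued polynomial $F$, the residue theorem gives

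$$aF(\xi_1)+bF(\xi_2)-F(0)=\frac\eta{2\pi i}\oint_{|\xi|=R}\frac{F(\xi)\,d\xi}{\xi(\xi-\xi_1)(\xi-\xi_2)}.$$

Consequently, in any norm,

$$\|aF(\xi_1)+bF(\xi_2)-F(0)\|\le|\eta|\max_{|\xi|=R}\|F(\xi)\|.\tag{19}$$

*Case 2.* $\tau<1$ and $M\le M_0$. We apply Lemma 2.2 to both terms of (17), using the same random map $\delta$. Let

$$x(\xi)=u+\bar p+\xi\bar w,\qquad y(\xi)=x(\xi)+\delta(p)+\xi\delta(w),$$

and put

$$\mathcal Z=a\,y(\xi_1)^m+b\,y(\xi_2)^m,\qquad\mathcal Z_0=a\,x(\xi_1)^m+b\,x(\xi_2)^m.$$

Then $\mathbb E\mathcal Z=\Pi\mathcal B$, while $\mathcal Z_0$ is not random.

Let $F(\xi)=y(\xi)^m-x(\xi)^m$, and let $C'$ denote constants depending only on $M_0$. For $|\xi|\le R$, (10) shows that $\sqrt m\|x(\xi)-u\|$ and $\sqrt m\|y(\xi)-u\|$ are at most $C'$. So (8), applied to constant tuples, gives

$$\|F(\xi)\|\le C'\sqrt m\,\|\delta(p)+\xi\delta(w)\|.$$

By (19) and $|\eta|\le C$,

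$$\|\mathcal Z-\mathcal Z_0\|\le C'\sqrt m\,\big(\|\delta(p)\|+|\eta|\|\delta(w)\|\big).$$

Lemma 2.1(c), (10), and (18) now yield

$$V_2(\Pi\mathcal B)\le\mathbb E\|\mathcal Z-\mathbb E\mathcal Z\|^2\le\mathbb E\|\mathcal Z-\mathcal Z_0\|^2\le\frac{C'}m\big(|p^\circ|^2+|\eta|^2|w^\circ|^2\big)\le\frac{C'\nu^2}m.$$

*Case 3.* $\tau<1$ and $M>M_0$. Here $|w^\circ|\ge\|w_1-w_2\|/\sqrt2\ge(M-1)/\sqrt2\ge M/3$. So (18) gives $|\eta|M\le C\nu$.

Let $F(\xi)=\Pi\Phi(p+\xi w)$. For $|\xi|=R$, we have $\sum_{j\ge2}\|p_j+\xi w_j\|^2\le(8+R)^2$. For large $m$, Lemma 2.3 therefore applies with $L=(8+R)^2$, and it gives $\|F(\xi)\|_*\le C(1+M/\sqrt m)$. By (19), the tensor $\mathcal Y=\Pi\mathcal B-\Pi\Phi(p)$ satisfies

$$\|\mathcal Y\|_*\le C|\eta|(1+M/\sqrt m)\le C\big(M_0^{-1}+m^{-1/2}\big)\nu.$$

By parts (a) and (b) of Lemma 2.1 and by Theorem 2.2,

$$V_2(\Pi\mathcal B)\le V_1(\Pi\Phi(p))+V_1(\mathcal Y)\le\kappa_m\|\Pi^\perp\Phi(p)\|^2+\|\mathcal Y\|_*^2\le C\big(M_0^{-2}+m^{-1}\big)\nu^2.$$

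The constant in Case 3 does not depend on $M_0$. Fix $M_0$ so that $CM_0^{-2}\le1/4$, and then take $m_0$ large. In every case we obtain $V_2(\Pi\mathcal B)\le\nu^2/2$. This proves (4).

*The consequences.* Let $\mathcal B$ be a best border rank-2 approximation of $\mathcal A$. Since $d_2\le s_2$, (4) forces $d_2(\mathcal A)=s_2(\mathcal A)$ and $\Pi^\perp\mathcal B=0$. Applying (4) with $\mathcal A$ replaced by $\mathcal B$ gives $s_2(\mathcal B)=0$. So $\mathcal B$ is a limit of tensors $x^m+y^m$.

The last assertion is clear if $\mathcal B$ has rank at most one. Suppose that $\mathcal B=x^{(1)}\cdots x^{(m)}+y^{(1)}\cdots y^{(m)}$ has rank two. If $x^{(l)}$ and $y^{(l)}$ were parallel for some $l$, the $l$th unfolding of $\mathcal B$ would have rank one. By symmetry, so would every unfolding, and $\mathcal B$ would have rank one.

Hence, for each $l$, some linear functional vanishes at $y^{(l)}$ but not at $x^{(l)}$. Contracting the $l$th index of $\mathcal B$ with it shows that $\bigotimes_{j\ne l}x^{(j)}$ is symmetric. As $m\ge3$, all the $x^{(j)}$ are parallel. The same holds for the $y^{(j)}$. $\square$

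### 2.4. An application: Nearly optimal solutions of the multilinear spherical problem

Theorem 2.2 gives a rate in the complex case of the stability result [2, Corollary 1.2].

**THEOREM 2.3.** *Let $m\ge3$ and $\mathcal A\in\mathrm{Sym}^m(\mathbb C^n)$. If $x^{(1)},\dots,x^{(m)}$ are unit vectors with Gram matrix $G$, then*

$$|\langle\mathcal A,x^{(1)}\cdots x^{(m)}\rangle|^2\le\Big(\kappa_m+(1-\kappa_m)\frac{\operatorname{per}G}{m!}\Big)\mu(\mathcal A)^2,$$

*where $\operatorname{per}$ denotes the permanent. In particular, if $\mathcal A\ne0$ and the left side is at least $(1-\varepsilon)\mu(\mathcal A)^2$, then $\|\Pi^\perp(x^{(1)}\cdots x^{(m)})\|^2\le\varepsilon/(1-\kappa_m)\le C\varepsilon$.*

*Proof.* Let $\mathcal S=\Pi(x^{(1)}\cdots x^{(m)})$, so that $\|\mathcal S\|^2=\operatorname{per}G/m!$. The left side is at most $\mu(\mathcal A)^2\|\mathcal S\|_*^2$. By (6) and Lemma 2.1(a), $\|\mathcal S\|_*^2\le\|\mathcal S\|^2+\kappa_m(1-\|\mathcal S\|^2)$. Both assertions follow, since Theorem 2.2 gives $\sup_{m\ge3}\kappa_m<1$. $\square$

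## 3. The related penalized problem of arbitrary rank

Problem (1) can fail to have a solution because its terms may diverge while their sum stays bounded [4]. A penalty on the terms removes this difficulty. For $\gamma>0$, consider

$$\begin{aligned}\min\quad&f_\gamma(\mathcal B_1,\dots,\mathcal B_r):=\Big\|\mathcal A-\sum_{k=1}^r\mathcal B_k\Big\|^2+\gamma\sum_{k=1}^r\|\mathcal B_k\|^2\\ \text{s.t.}\quad&\mathcal B_1,\dots,\mathcal B_r\text{ are complex rank-1 tensors.}\end{aligned}\tag{20}$$

The minimum is attained, since $f_\gamma$ is coercive and the feasible set is closed. For $r=1$, (20) is the best rank-1 approximation problem for $\mathcal A/(1+\gamma)$.

For $m\ge3$, let $\gamma_m=\kappa_m/(1-\kappa_m)$. By Theorem 2.2, $\gamma_m$ is finite and of order $1/m$.

**THEOREM 3.1.** *Suppose that $m\ge3$, $\mathcal A\in\mathrm{Sym}^m(\mathbb C^n)$, and $\gamma>\gamma_m$. Then, for every $r\ge1$, every global optimal solution of (20) has the form $\mathcal B_k=x_k^m$, $k=1,\dots,r$.*

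*Proof.* Let $(\mathcal B_1,\dots,\mathcal B_r)$ be feasible, and put $N=\sum_k\|\Pi^\perp\mathcal B_k\|^2$. We use the formula for $f_\gamma$ on arbitrary tensors. By orthogonality,

$$f_\gamma(\Pi\mathcal B_1,\dots,\Pi\mathcal B_r)\le f_\gamma(\mathcal B_1,\dots,\mathcal B_r)-\gamma N.$$

Fix symmetric values for all arguments except the $k$th. As a function of the $k$th argument $\mathcal S$, the objective is $(1+\gamma)\|\mathcal A'-\mathcal S\|^2$ plus a constant, where $\mathcal A'$ is symmetric. Replace $\Pi\mathcal B_k$ by a best symmetric rank-1 approximation $y_k^m$ of $\mathcal A'$. This increases $f_\gamma$ by at most

$$(1+\gamma)V_1(\Pi\mathcal B_k)\le(1+\gamma)\kappa_m\|\Pi^\perp\mathcal B_k\|^2.$$

Doing so for $k=1,\dots,r$ in turn, we obtain

$$f_\gamma(y_1^m,\dots,y_r^m)\le f_\gamma(\mathcal B_1,\dots,\mathcal B_r)-\big(\gamma-(1+\gamma)\kappa_m\big)N.\tag{21}$$

The coefficient $\gamma-(1+\gamma)\kappa_m$ is positive for $\gamma>\gamma_m$. Hence $N=0$ at every global optimal solution. $\square$

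*Remark 3.1.* The proof of (21) also works for $\gamma=0$. For every $m\ge3$, every $r$, and all rank-1 tensors $\mathcal B_k$, it gives

$$s_r(\mathcal A)^2\le\Big\|\mathcal A-\sum_{k=1}^r\mathcal B_k\Big\|^2+\frac Cm\sum_{k=1}^r\|\mathcal B_k\|^2.$$

**Final remark.** Complex factors are essential to our argument. By [2, Theorem 1.1], any coplanar real unit vectors maximize some nonzero real symmetric multilinear form. Hence the real analogue of $\kappa_m$ equals $1$ for every $m\ge2$, and we make no claim about (4) with real factors. We have not determined the least admissible $m_0$. Nor do we decide whether, for a fixed $r\ge3$, the equality $d_r=s_r$ holds in all sufficiently large orders.

## REFERENCES

[1] S. BANACH, *Über homogene Polynome in $(L^2)$*, Studia Math., 7 (1938), pp. 36–44.

[2] D. CARANDO AND J. T. RODRÍGUEZ, *Symmetric multilinear forms on Hilbert spaces: Where do they attain their norm?*, Linear Algebra Appl., 563 (2019), pp. 178–192.

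[3] P. COMON, G. GOLUB, L.-H. LIM, AND B. MOURRAIN, *Symmetric tensors and symmetric tensor rank*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1254–1279.

[4] V. DE SILVA AND L.-H. LIM, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1084–1127.

[5] H. EISENMANN AND A. USCHMAJEW, *Maximum relative distance between real rank-two and rank-one tensors*, Ann. Mat. Pura Appl., 202 (2023), pp. 993–1009.

[6] S. FRIEDLAND, *Best rank one approximation of real symmetric tensors can be chosen symmetric*, Front. Math. China, 8 (2013), pp. 19–40.

[7] S. FRIEDLAND AND L.-H. LIM, *Nuclear norm of higher-order tensors*, Math. Comp., 87 (2018), pp. 1255–1281.

[8] S. FRIEDLAND AND M. STAWISKA, *Best approximation on semi-algebraic sets and k-border rank approximation of symmetric tensors*, arXiv:1311.1561, 2013.

[9] W. HOEFFDING, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

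[10] R. HÜBENER, M. KLEINMANN, T.-C. WEI, C. GONZÁLEZ-GUILLÉN, AND O. GÜHNE, *Geometric measure of entanglement for symmetric states*, Phys. Rev. A, 80 (2009), 032324.

[11] B. LOVITZ, *A 27 × 27 × 27 counterexample to Comon's conjecture*, arXiv:2609.28292, 2026.

[12] O. MICKELIN AND S. KARAMAN, *Optimal orthogonal approximations to symmetric tensors cannot always be chosen symmetric*, arXiv:1906.06407, 2019.

[13] G. PISIER, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. No. 5, École Polytechnique, Palaiseau, 1981.

[14] X. ZHANG, Z.-H. HUANG, AND L. QI, *Comon's conjecture, rank decomposition, and symmetric rank decomposition of symmetric tensors*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 1719–1728.

[15] X. ZHANG, C. LING, AND L. QI, *The best rank-1 approximation of a symmetric tensor and related spherical optimization problems*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 806–821.
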